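# The Population Size Threshold for Low-Discrepancy Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset selection builds a quasi-Monte Carlo design by keeping the best $m$ points of a population of size $N$, often a uniform random sample. We determine how good the best subset is, up to constant factors, in every fixed dimension $d\ge2$ and for all $N\ge m^{1+\varepsilon}$. With $s=\log_+(m^d/N)$, its classical $L_2$ kernel discrepancies have order $((\log m)^{(d-1)/2}+s^{d-3/2})/m$. For the star discrepancy the order is $D^*_\infty(m)+s^{d-1}/m$, where $D^*_\infty(m)$ is the optimum over all designs. Thus $m^{1+\varepsilon}$ candidates give the optimal $L_2$ rate in the plane, while for $d\ge3$ the threshold is $m^d\exp(-\Theta((\log m)^{(d-1)/(2d-3)}))$. The lower bounds come from a sharp estimate of the number of low-discrepancy point sets. The upper bounds give a polynomial-time constant-factor approximation for kernel subset selection on random populations.

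## 1 Introduction

Quasi-Monte Carlo methods replace a probability distribution by a small, evenly spread set of points, and their error is governed by the discrepancy of that set. The classical low-discrepancy (LD) designs are algebraic. A more recent line of work obtains designs by optimization, and one would like to know when these can match the algebraic ones. We answer this question for subset selection from a random population.

Throughout, $d\ge2$ is fixed, $m$ is large and $n=\lceil\log_2m\rceil$. The discrepancy function of an $m$-point set $P\subset[0,1)^d$ is
$$\Delta_P(x)=\#(P\cap[0,x))-m\lambda([0,x)).$$

**Definition 1 ($L_\infty$ Star Discrepancy).** Put $D^*_\infty(P)=\|\Delta_P\|_\infty/m$. Let $D^*_\infty(m)$ be its infimum over all $m$-point sets.

**Definition 2 (Sobolev-Type Kernel Discrepancy).** A kernel $k(x,y)=\prod_\nu k_\nu(x_\nu,y_\nu)$ is of *Sobolev type* if the reproducing kernel Hilbert space of every $k_\nu$ contains $H^1_0[0,1]$ and is contained in $H^1[0,1]$. We write $D_2^k(P)$ for the maximum mean discrepancy between the empirical measure of $P$ and the uniform distribution.

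This class includes the star, extreme and periodic $L_2$ discrepancies, and the symmetric discrepancy used in [1]. By Aronszajn's inclusion theorem [5], each $k_\nu$ lies between constant multiples of $\min(x,y)-xy$ and $2-\max(x,y)$ in the positive definite order. Taking tensor products gives (compare [4])
$$\|\Delta_P^\circ\|_2\lesssim mD_2^k(P)\lesssim\|\Delta_P\|_{\rm all}.\tag{1}$$
Here $\Delta_P^\circ=\prod_\nu(\mathrm{Id}-\int_0^1dx_\nu)\Delta_P$. The norm $\|f\|_{\rm all}^2=\sum_{u\neq\emptyset}\int f(x_u,1)^2dx_u$ sums over nonempty sets $u$ of coordinates, with the other coordinates set to $1$.

We use the classical bounds
$$mD^k_2(P)\gtrsim n^{(d-1)/2},\qquad n^{(d-1)/2+\eta_d}\lesssim mD^*_\infty(m)\lesssim n^{d-1},\tag{2}$$
where $\eta_d>0$ and $\eta_2=1/2$ [6–9]. The first is Roth's theorem. Its proof applies to $\Delta^\circ_P$ because its test functions have mean zero in each variable.

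### 1.1 The Subset Selection Problem

Subset selection was introduced for the star discrepancy by Clément, Doerr and Paquete [2] and extended to kernels in [3]. Kirk [1] proved that the kernel problem is NP-hard when the kernel is part of the input. He also proposed a Bayesian optimization heuristic and tested it on random populations in the plane. Larger populations have been observed to give better subsets [3]. Since no search method can do better than the best subset present, we study the following question.

> *Let $P_N$ consist of $N$ independent uniform points in $[0,1)^d$. How small is*
> $$\mathrm{OPT}(D)=\min_{P_m\subset P_N,\ |P_m|=m}D(P_m),$$
> *and how large must $N$ be for it to match the best $m$-point design?*

Online thinning achieves discrepancy $(\log m)^{O(1)}/m$ already for $N=O(m)$ [11, 12]. Nikolov's bound for boxes [13] and the transference principle [14] give $O((\log m)^{d-1/2}/m)$ for $N\ge m^2$. Wei [15], Lei [16] and Wengiel [17] recently proved that the exponent $d-1/2$ is sharp for two-colourings, and [15, 16] prove this for random samples. Those lower bounds rule out $\exp(O(m))$ colourings or subsets. A population of polynomial size offers $\exp(\Theta(m\log m))$ subsets, and these need not resemble a random sample.

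The closest question we know is that of Suzuki and Goda [18]. They count the patterns of nets with quality parameter zero in order to study when a random sample contains one. We use the same first-moment strategy, but must count all LD sets, with no structure assumed.

### 1.2 Our Contribution

**Theorem 1.** *Fix $d\ge2$, $\varepsilon>0$ and a kernel $k$ of Sobolev type. Let $N\ge m^{1+\varepsilon}$ and $s=\max\{0,\log_2(m^d/N)\}$. With probability tending to one as $m\to\infty$,*
$$\mathrm{OPT}(D_2^k)\asymp\frac{(\log m)^{(d-1)/2}+s^{d-3/2}}m,\qquad \mathrm{OPT}(D_\infty^*)\asymp D^*_\infty(m)+\frac{s^{d-1}}m .$$
*The constants depend only on $d,\varepsilon,k$. The lower bounds hold for all $N\ge m$ with probability at least $1-2^{-m}$. A randomized algorithm running in time polynomial in $N$ attains the first upper bound, and also the second when $N\le m^{d-\varepsilon}$.*

Running times count real operations and Gaussian or uniform samples at unit cost. The second formula is proved without knowing the order of $D^*_\infty(m)$.

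In the plane, $m^{1+\varepsilon}$ candidates suffice for the optimal order of both discrepancies. Every dimension $d\ge3$ behaves differently.

- For $N=m^\alpha$ with any fixed $1<\alpha<d$, the two optima have orders exactly $(\log m)^{d-3/2}/m$ and $(\log m)^{d-1}/m$. Enlarging the population from $m^{1.01}$ to $m^{d-0.01}$ gains only a constant factor.
- The optimal kernel rate $(\log m)^{(d-1)/2}/m$ is reached if and only if
$$N\ge m^d\exp\big(-O((\log m)^{(d-1)/(2d-3)})\big).$$
This is nearly the size at which the population has a point within $1/m$ of every point of any prescribed design.

Section 2 proves the lower bounds by counting LD sets. Section 3 gives the algorithm.

## 2 Low-Discrepancy Sets are Rare

In this section $d\ge3$, and designs are labelled tuples $P=(X_1,\dots,X_m)\in[0,1)^{dm}$. Put
$$\mathcal A_2(\tau)=\{P:\|\Delta_P^\circ\|_2\le\tau^{d-3/2}\},\qquad\mathcal A_\infty(\tau)=\{P:\|\Delta_P\|_\infty\le\tau^{d-1}\}.$$

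**Theorem 2.** *There is $C=C(d)$ such that, for $\tau\ge\sqrt n\log^2n$, both sets have Lebesgue measure at most $(2^{C\tau}m^{1-d})^m$.*

*Proof of the lower bounds in Theorem 1.* Take $\tau=s/(2C)$. If $\tau\ge\sqrt n\log^2n$, the probability that some $m$-subset belongs to either set is at most
$$2\binom Nm(2^{s/2}m^{1-d})^m\le2(e2^{-s/2})^m\le2^{-m}.$$
Combine this with (2). If $\tau<\sqrt n\log^2n$, or if $d=2$, the terms involving $s$ are already dominated by the lower bounds in (2). ∎

We prove Theorem 2 by showing that most binary digits of an LD set can be predicted from the earlier ones. Let $P$ be a random tuple taking finitely many values, and let $P^{(a)}$ record the first $a$ digits of all its coordinates. Let $F$ be $\Delta_P$ or $\Delta_P^\circ$, extended by zero outside the cube.

**Proposition 3.** *There is $h_0(d)>0$ with the following property. Let $a,w$ be positive integers with $6dw\le\min(a-n/d,\,n-a)$, and let $w^{-1/2}\le h\le h_0$. Suppose that one of the bounds*
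$$\text{(A)}\quad\|F\|_2\le hw^{d-3/2},\qquad\qquad\text{(B)}\quad\|F\|_\infty\le h^{9/5}w^{d-1}$$
*holds for every value of $P$. Then, given $P^{(a)}$, the first $a+w$ digits of the last coordinates of all the points have joint entropy $O(mwh\log^2(1/h))$.*

*Proof of Theorem 2.* Choose one tuple of the given set from each dyadic cube of side $2^{-n}$ in $[0,1)^{dm}$ that meets it. Let $P$ be uniform on these tuples. The number of cubes is $\exp H(P^{(n)})$.

Let $C_1$ be a large constant. We may assume $C_1\tau<n/4$, since otherwise the claim is trivial. Start at $a=\lceil n/d+C_1\tau\rceil$, where $H(P^{(a)})\le mn\log2+O(m\tau)$. As long as $n-a\ge C_1\tau$, set
$$w=\Big\lfloor\frac{\min(a-n/d,\,n-a)}{6d}\Big\rfloor,\qquad h=\max\{w^{-1/2},(\tau/w)^{10/9}\},$$
apply Proposition 3 to each coordinate, and replace $a$ by $a+w$. Its hypotheses hold because $d\ge3$ gives $(\tau/w)^{d-3/2}\le h$ and $(\tau/w)^{d-1}\le h^{9/5}$.

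Each dyadic range of $w$ occurs $O(1)$ times. The entropy added is therefore at most a constant times
$$m\sum_w\Big(\sqrt w\log^2w+\tau(\tau/w)^{1/9}\log^2(w/\tau)\Big)\lesssim m\tau.$$
The last $O(\tau)$ digits add $O(m\tau)$. So there are at most $2^{m(n+C\tau)}$ cubes, each of volume $2^{-dmn}$. ∎

The rest of the section proves Proposition 3. The next digit of the last coordinate cuts each horizontal slab in two. Low discrepancy lets us predict how many points of a box go to the lower half. Each point lies in about $w^{d-2}$ boxes of equal volume and different shapes, so for $d\ge3$ these predictions act like the checks of an error-correcting code.

### 2.1 Two Tools

The first tool is the factorization behind Nikolov's bound [13]. Let $x_1,\dots,x_M\in\mathbb R^{d-1}$ be sorted by first coordinate. Suppose each other coordinate takes values in a given list of at most $2^r$ numbers, and put $\Lambda=(r+1)^{d-2}$.

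Consider products of dyadic intervals of these lists. Each point lies in $\Lambda$ of them, and each lower orthant is a disjoint union of at most $\Lambda$ of them. Let $v_i$ be the incidence vector of $x_i$, scaled to unit length. Then for every $x$ there are an index $i(x)$ and a vector $y_x$ such that
$$\sum_iu_i\mathbf 1[x_i<x]=\Big\langle\sum_{i\le i(x)}u_iv_i,\ y_x\Big\rangle\quad\text{for all }u\in\mathbb R^M,\qquad|y_x|\le\Lambda.\tag{3}$$
This also holds for $d=2$, with $v_i=1$.

The second tool is a weighted form of the pinning argument of Montanari [19] and Raghavendra and Tan [20]. Put $L=\log(1/h)$. A bit of variance $v$ has entropy
$$O(v\log(1/v))=O(Lv+h).\tag{4}$$

**Lemma 4.** *Let $\chi$ be random in $\{0,1\}^M$. Let $\Gamma$ be a graph on its coordinates such that the two ends of each edge are either almost surely equal or both constant. Let $G$ be positive semidefinite with nonnegative entries, fix $\gamma>0$, and put*
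$$\beta=\#\{p:G_{pp}<\gamma\},\quad\mathcal E=\operatorname{tr}(G\operatorname{Cov}\chi),\quad\mathcal X=hM+\sum_{pq\notin\Gamma}G_{pq}^2\,\mathbb P(\chi_p\ne\chi_q).$$
*Then some random variable $Z$ has mutual information $O_\gamma(L^2\mathcal X)$ with $\chi$ and satisfies $\mathbb E\operatorname{tr}\operatorname{Cov}(\chi\mid Z)\lesssim_\gamma\mathcal E+\beta+\mathcal X$.*

*Proof.* Reveal coordinates of $\chi$ at independent uniform indices. Let $\Sigma$ be the conditional covariance after $i$ steps, and put $V_i=\mathbb E\operatorname{tr}\Sigma$. Regression on a bit is linear, so
$$V_i-V_{i+1}=\frac1M\,\mathbb E\sum_{p,q}\frac{\Sigma_{pq}^2}{\Sigma_{qq}},$$
with $0/0=0$. If $\Sigma_{pq}<0$, then $pq\notin\Gamma$. Moreover the conditional probability of $\chi_p\ne\chi_q$ is then at least the conditional variance of $\chi_p-\chi_q$, hence at least $\Sigma_{qq}$. Since $\mathbb E\operatorname{tr}(G\Sigma)\le\mathcal E$, the Cauchy–Schwarz inequality gives
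$$\gamma(V_i-\beta)\le\mathcal E+\mathbb E\sum_{\Sigma_{pq}<0}G_{pq}|\Sigma_{pq}|\le\mathcal E+\sqrt{\mathcal XM(V_i-V_{i+1})}.$$
Stop at the first $i$ with $V_i\le2(\beta+\mathcal E/\gamma)$, or at $i=M$. If this happens at $i=0$, we are done. Otherwise $V_i-V_{i+1}\ge\gamma^2V_i^2/(4\mathcal XM)$ before the stop, so $V_i\lesssim\mathcal XM/(i+1)$ up to and including it. This proves the variance bound. By (4) and $\mathcal X\ge hM$, the information revealed is at most a constant times
$$\sum_{i<M}\big(L\min\{1,\mathcal X/(i+1)\}+h\big)\lesssim L^2\mathcal X.\qquad∎$$

### 2.2 Boxes and Their Occupancy

Put
$$B=\lceil\log_2(1/h)\rceil,\quad W=w^{d-2},\quad\rho=h^{9/5}w^{(d-1)/2},\quad b=\lfloor(n-a)/(d-1)\rfloor.$$
Choose the integer $\ell$ so that $t=m2^{-\ell}\in[hW,2hW)$. Taking $h_0$ small makes $w$ large. In both cases (A) and (B),
$$6w\le b\le a-6w,\qquad0\le n-\ell\le w,\qquad\rho\le h^{4/5}t,\qquad\|F\|_2^2\le\rho^2w^{d-1}.\tag{5}$$

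Shift the dyadic grid by a uniform $\sigma\in[0,1)^d$, independent of $P$. Entropies below are conditioned on $\sigma$ and averaged over it. A *box of shape* $\mathbf i\in\mathbb Z^d$ is a box of the shifted grid with sides $2^{-i_\nu}$, and $|\mathbf i|=\sum i_\nu$. The first $d-1$ coordinates are called *horizontal*.

A *node of level $c$*, for $a\le c\le a+w$, is a box of shape $(b-5w,\dots,b-5w,c)$ whose level-$a$ ancestor lies in $[1/w,1-1/w]^d$. For a node $I$, let $S_I$ be the set of labels of its points. Let $\chi_I\in\{0,1\}^{S_I}$ indicate those in its lower half.

If $f$ is a product of Lipschitz functions vanishing outside $(0,1)$, integration by parts gives
$$\sum_pf(X_p)-m\int f=(-1)^d\int F\,\partial_1\cdots\partial_df.\tag{6}$$
Take a product of trapezoids vanishing within $2/w$ of the boundary and equal to one beyond $3/w$. The right side is then $w^{O(1)}=O(m/w)$. Hence only $O(m/w)$ points lie outside the nodes, and their next $w$ digits cost entropy $O(m)$.

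Given $P^{(a)}$, it costs $O(m)$ to reveal the shifted box of shape $(a,\dots,a)$ containing each point. Converting back to unshifted digits at the end also costs $O(m)$. We condition on these shifted boxes from now on. It remains to bound the entropy of the assignment of points to nodes of level $a+w$.

For integers $y\ge0$ and $a\le c<a+w$, define
$$\mathcal I_y=\{\mathbf i\in\mathbb Z^d:|\mathbf i|=\ell+y,\ |i_\nu-b|\le4w\text{ for }\nu<d\},$$
$$\mathcal J_c=\{\mathbf j\in\mathbb Z^{d-1}:|\mathbf j|=\ell-c,\ |j_\nu-b|\le3w\text{ for all }\nu\}.$$
Every entry of a shape in $\mathcal I_y$ is at least $2w$, and $|\mathcal I_y|\lesssim w^{d-1}$. Since $|\ell-c-(d-1)b|\le2w$, we have $|\mathcal J_c|\asymp W$.

Write $\#R$ for the number of points in $R$. A box with shape in $\mathcal I_0$ is *heavy* if $\#R>2^{d+1}t$. In the next lemma, sums run over boxes that meet a node.

**Lemma 5.** *For every $y\ge0$,*
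$$\Pi_y:=\mathbb E\sum_{\mathrm{shape}(R)\in\mathcal I_y}(\#R)^2\lesssim mw^{d-1}(t2^{-y}+\rho).$$
*Moreover, $\mathbb E\sum_{R\text{ heavy}}\#R\lesssim mwhW$.*

*Proof.* Let $R$ have shape $\mathbf i$ and centre $o$. The function $\prod_\nu(1-2^{i_\nu}|x_\nu-o_\nu|)_+$ is supported in the cube and is at least $2^{-d}$ on $R$. By (6),
$$\#R\le2^d(m2^{-|\mathbf i|}+e_R),\qquad e_R=|F*K_{\mathbf i}(o)|,$$
where $|\widehat K_{\mathbf i}(\omega)|\lesssim\prod_\nu\min(2^{-i_\nu}|\omega_\nu|,\,2^{i_\nu}/|\omega_\nu|)$. Thus $\sum_{\mathbf i}|\widehat K_{\mathbf i}|^2\lesssim1$. Averaging over $\sigma$ and using Plancherel's theorem and (5),
$$\mathbb E\sum_{\mathrm{shape}(R)\in\mathcal I_y}e_R^2\lesssim2^{\ell+y}\rho^2w^{d-1}=\frac{m\rho^2w^{d-1}}{t2^{-y}}.$$
This proves the first claim when $t2^{-y}\ge\rho$. Larger $y$ follow because $\Pi_y$ is nonincreasing. A heavy box has $e_R>t$, so $\#R\lesssim e_R^2/t$. The second sum is therefore $O(mw^{d-1}\rho^2/t^2)$, and (5) applies. ∎

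### 2.3 The Order of Revealing Digits

Divide the levels $a,\dots,a+w-1$ into consecutive *blocks* of length between $\sqrt w$ and $2\sqrt w$. A level, or a node at that level, is *ordinary* if it is not among the last $B$ levels of its block.

We first deal with points that stay close together for many levels. Let $\{c_0,\dots,c_1-1\}$ be a block and $K$ a node of level $c_0$. Let $\Gamma_K$ join two labels of $S_K$ if their points share a box of some shape $(\mathbf j,c_0)\in\mathcal I_0$. This graph is known once $S_K$ is.

The *lifetime* of an edge is the largest $c\le c_1$ for which its ends share a node of level $c$. Let $\mathcal C_c$ be the partition of $S_K$ into components formed by the edges of lifetime at least $c$. Each class of $\mathcal C_c$ lies in one node of level $c$. The *forest data* of $K$ consist of:

- a spanning forest of $\Gamma_K$ with maximum total lifetime, together with its lifetimes, which determines every $\mathcal C_c$;
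- whenever a class of $\mathcal C_c$ breaks up in $\mathcal C_{c+1}$, the half to which each piece goes, which takes at most $2|S_K|$ bits in total.

For a node $I\subset K$ in this block, let $\Gamma_I$ be the restriction of $\Gamma_K$ to $S_I$. Given the forest data, each class either has known bits in $\chi_I$ or moves as a whole. So $\Gamma_I$ satisfies the hypothesis of Lemma 4, and continues to do so under further conditioning.

For an ordinary node $I$ of level $c$, let $J$ and $J'$ be the lowest nodes of level $c+B$ in its lower and upper halves. We apply the following procedure to each node of level $a$. It is called only when $S_I$ is known.

> **Visit$(I)$.**
> 1. If $I$ has level $a+w$ or has already been visited, return.
> 2. If the level of $I$ starts a block, reveal the forest data of $I$.
> 3. If $I$ is ordinary, reveal $S_J$ and $S_{J'}$, and visit $J$ and $J'$.
> 4. Reveal $\chi_I$, and visit both halves of $I$.

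Given $\sigma$, the order of these operations is deterministic. When Visit$(I)$ returns, the level-$(a+w)$ node of every point of $I$ is known.

For ordinary $I$, let $\mathcal Z_I$ be everything known just before $\chi_I$ is revealed. It includes this complete information about $J$ and $J'$. It also includes the forest data for the block of $I$, because calls enter a block only at its first level.

**Lemma 6.** *In the entropy chain rule for this procedure, all items other than the $\chi_I$ with $I$ ordinary contribute $O(mwhL)$.*

*Proof.* If $\Gamma_K$ has $|\Gamma_K|$ edges, its number of forests is at most
$$\sum_{i\le|S_K|}\binom{|\Gamma_K|}i\le w^{2d|S_K|}\exp(|\Gamma_K|w^{-2d}).$$
So all forest data cost $O(m\sqrt w\log w+\Pi_0w^{-2d})=O(mwhL)$.

A random subset $T\subset S_I$ has conditional entropy at most $\mathbb E(L|T|+h|S_I|)$, since $\sum_Th^{|T|}\le\exp(h|S_I|)$. At a given level, the random shift puts a given point in some $J$ or $J'$ with probability at most $2h$. Hence the sets $S_J,S_{J'}$ cost $O(mwhL)$.

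Finally, there are at most $B\sqrt w=O(whL)$ levels that are not ordinary, and each costs at most $m$ bits. ∎

### 2.4 Predicting the Counts

From now on, sums over $I$ run over ordinary nodes. Write $I=Q\times[z,z+2^{-c})$. For $x\in Q$, let $\bar x$ be $x$ rounded down to the shifted grid of level $b+5w$. Writing $X'_p$ for the horizontal part of $X_p$, define
$$(A_Iu)(x)=\sum_{p\in S_I}u_p\mathbf 1[X_p'<\bar x].$$
For a family of random functions $g_I$, put
$$[g]_q^q=\frac1w\,\mathbb E\sum_I2^{-c}\int_Q|g_I|^q.$$
This is an $L_q$ norm for a measure of mass at most one.

**Lemma 7.** *There are $\mathcal Z_I$-measurable functions $f_I$ such that*
$$[A\chi-f]_2^2\lesssim Lh^2W^2\ \text{ in case (A)},\qquad[A\chi-f]_1\lesssim Lh^{9/5}W\ \text{ in case (B)}.$$

The telescoping maximum used in case (B) is related to Wei's oscillation potential [15].

*Proof.* Let $o$ be the lower corner of $Q$ and put $y=\bar x-o$. Let $g_{o,y}(z')$, or simply $g(z')$, be the alternating sum of $F(\cdot,z')$ over the corners of $[o,o+y)$. Increments of $g$ are discrepancies of boxes. Thus $A_I\chi_I(x)$ equals $g(z+2^{-c-1})-g(z)$ plus a known number.

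Let $T_cg(z)$ be the mean, in case (A), or the maximum, in case (B), of $g$ over $[z,z+2^{-c})\cap(z+2^{-a-w}\mathbb Z)$. The difference $T_{c+B}g(z)-g(z)$ is determined by the information about $J$. The same difference at $z+2^{-c-1}$ is determined by the information about $J'$. So we can choose $f_I$ with
$$A_I\chi_I(x)-f_I(x)=\nabla_cg(z):=T_{c+B}g(z+2^{-c-1})-T_{c+B}g(z).$$
Averaging over $\sigma$ bounds $w[A\chi-f]_q^q$ by an average, over $P$ and $y$, of
$$\int_{[0,1]^{d-1}}\sum_c\int_{\mathbb R}|\nabla_cg_{o,y}(z)|^q\,dz\,do.\tag{7}$$

In case (A), $\nabla_c$ is a Fourier multiplier of period $2\pi2^{a+w}$. For $|\omega|\le\pi2^{a+w}$ its modulus is at most a constant times
$$\min(1,2^{-c}|\omega|)\,\min(1,2^{c+B}/|\omega|).$$
The squares sum over $c$ to $O(B)$. So (7) with $q=2$ is $O(B\|F\|_2^2)$.

In case (B), both windows defining $\nabla_cg(z)$ lie in the window defining $T_cg(z)$. Therefore
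$$|\nabla_cg(z)|\le2T_cg(z)-T_{c+B}g(z)-T_{c+B}g(z+2^{-c-1}).$$
The numbers $\mu_c=\int_{\mathbb R}T_cg$ are nonincreasing and $O(\|F\|_\infty)$ in absolute value. The inner sum in (7) with $q=1$ is at most $2\sum_c(\mu_c-\mu_{c+B})=O(B\|F\|_\infty)$. Dividing by $w$ gives both claims. ∎

### 2.5 The Gram Matrices

Consider horizontal boxes $R\subset Q$ with shape in $\mathcal J_c$. Call $R$ *light* if $R\times[z,z+2^{-c})$ is not heavy. Let $\psi_R$ be its Haar function, each factor being $-1$ on the left half and $+1$ on the right half. Define $\varphi_R\in\mathbb R^{S_I}$ by
$$\langle u,\varphi_R\rangle=\frac1{|R|}\int_Q(A_Iu)\psi_R.$$
If $\hat X_p$ is the upper corner of the level-$(b+5w)$ horizontal box containing $X'_p$, direct integration gives
$$\varphi_R(p)=\prod_{\nu<d}\frac{\operatorname{dist}(\hat X_{p,\nu},\,\mathbb R\setminus R_\nu)}{|R_\nu|}.$$
This lies in $[0,1]$ and vanishes unless $X_p'\in R$. It is at least $4^{1-d}$ when $X'_p$ is *central*, meaning that it lies in the middle half of every side of $R$. Put
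$$G_I=\frac1W\sum_{R\text{ light}}\varphi_R\varphi_R^\top.$$
This matrix is $\mathcal Z_I$-measurable, positive semidefinite and entrywise nonnegative.

**Lemma 8.** *For a constant $\gamma=\gamma(d)>0$,*
$$\mathbb E\sum_I\#\{p:(G_I)_{pp}<\gamma\}\lesssim mwh,\qquad\mathbb E\sum_I\sum_{pq\notin\Gamma_I}(G_I)_{pq}^2\,\mathbf 1[\chi_{I,p}\ne\chi_{I,q}]\lesssim mwh.$$

*Proof.* Fix $p$ and $c$. The binary digits of $X_p-\sigma$ modulo one are independent and uniform. The point is central in its box of shape $\mathbf j$ exactly when digits $j_\nu+1$ and $j_\nu+2$ differ in each horizontal coordinate. These events have probability $2^{1-d}$. Two of them are independent when their shapes differ in every coordinate, which holds for all but a fraction $O(1/w)$ of pairs in $\mathcal J_c$.

By Chebyshev's inequality, $p$ is central for at least $2^{-d}|\mathcal J_c|$ shapes, except with probability $O(1/w)=O(h)$. If nevertheless $(G_I)_{pp}<\gamma$ for small $\gamma$, then $p$ lies in $\Omega(W)$ heavy boxes of level $c$. The first claim follows from Lemma 5.

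For the second claim, consider a pair $pq\notin\Gamma_I$ separated by $\chi_I$. Suppose it shares $\kappa\ge1$ horizontal boxes with shapes in $\mathcal J_c$, so that $(G_I)_{pq}\le\kappa/W$. Let $j^*_\nu$ be the finest level, possibly infinite, at which the two points share an interval in coordinate $\nu<d$. Put $\delta=|\mathbf j^*|+c-\ell\ge0$.

Let $c_0$ start the block of $I$. If $\delta\ge c-c_0$, we could refine a shared horizontal box $c-c_0$ times and obtain a shared box of shape $(\mathbf j,c_0)\in\mathcal I_0$. The pair would then be an edge. Hence $\delta<2\sqrt w$. Also $\kappa\le(1+\delta)^{d-2}$.

For $0\le y\le\delta/2$, every shape $\mathbf i\le(\mathbf j^*,c)$ with $|\mathbf i|=\ell+y$ lies in $\mathcal I_y$. There are $\Omega((1+\delta)^{d-1})$ such shapes, and the pair shares a box of each. A pair is separated at only one node. Summing over all the pairs under consideration therefore gives
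$$\mathbb E\sum_{\delta\ge2y}(1+\delta)^{d-1}\lesssim\Pi_y.$$
For $d=3$, the case $y=0$ gives $\mathbb E\sum\kappa^2\lesssim\Pi_0$. For $d\ge4$, use $(1+\delta)^{d-3}\lesssim1+\sum_yy^{d-3}$, where $y$ runs over the powers of two in $[1,\delta/2]$. In either case Lemma 5 yields
$$\mathbb E\sum\kappa^2\lesssim mw^{d-1}\big(t+\rho w^{(d-3)/2}\big)\lesssim mwhW^2.\qquad∎$$

### 2.6 Proof of Proposition 3

We enlarge each $\mathcal Z_I$ separately by side information. At any stage, put $u_I=\chi_I-\mathbb E[\chi_I\mid\mathcal Z_I]$ and
$$\mathsf H=\frac{\mathbb E\sum_IH(\chi_I\mid\mathcal Z_I)}{mw},\qquad\mathsf V=\frac{\mathbb E\sum_I|u_I|^2}{mw},\qquad\mathsf E=\frac{\mathbb E\sum_Iu_I^\top G_Iu_I}{mw}.$$
The *cost* of an enlargement is the decrease in $\mathsf H$, which is the normalized mutual information revealed. By Lemma 6, it suffices to prove that $\mathsf H\lesssim hL^2$ initially. By (4), $\mathsf H\lesssim L\mathsf V+h$ at every stage. So it suffices to reach $\mathsf V\lesssim hL$ at total cost $O(hL^2)$.

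Apply Lemma 4 conditionally on each $\mathcal Z_I$ and sum using Lemma 8. This gives:
$$\text{at cost }O(hL^2)\text{, we can achieve }\mathsf V_{\rm new}\lesssim\mathsf E_{\rm old}+h.\tag{8}$$

Let $\Phi_I=\sum_{R\text{ light}}\langle u_I,\varphi_R\rangle\psi_R$. This is an orthogonal projection of $A_Iu_I$ in $L_2(Q)$. Since $2^{-c}|R|=t/m$,
$$[\Phi]_2^2=tW\mathsf E\ge hW^2\mathsf E.\tag{9}$$
Conditional Jensen gives $[Au]_q\le2[A\chi-f]_q$ at every stage.

**Case (A).** Lemma 7 and (9) give $\mathsf E\lesssim hL$. One application of (8) finishes the proof.

**Case (B).** We have only the $L_1$ bound $[Au]_1\lesssim Lh^{9/5}W$. We supplement it by revealing $\chi_I$ through Gaussian noise, a device also used in [21].

First we obtain a rough $L_2$ bound. Apply (3) to the $M=|S_I|$ horizontal positions, rounded down to level $b+5w$. Here $r=10w$, so $\Lambda\lesssim W$. We use a linear version of the Gaussian fixed-point walk [22]. With independent $\xi_0\sim\mathcal N(0,h^{-2}\mathrm{Id})$ and standard normal $g_i$, put
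$$\zeta_i=-h\langle\xi_{i-1},v_i\rangle+(2/h-1)^{1/2}g_i,\qquad\xi_i=\xi_{i-1}+\zeta_iv_i.$$
Every $\xi_i$ has the law of $\xi_0$. Each $\zeta_i$ has variance $2/h$, and variance $2/h-1$ given $\xi_0,\zeta_1,\dots,\zeta_{i-1}$. Comparing differential entropies, $\chi_I+\zeta$ carries information at most
$$\frac M2\log\frac{2/h+1}{2/h-1}\lesssim hM$$
about $\chi_I$. Reveal it, at total cost $O(h)$. By (3), $A_I\zeta(x)=\langle\xi_{i(x)}-\xi_0,y_x\rangle$ has $L_2$ norm at most $2\Lambda/h$. Conditional expectation is the best $L_2$ predictor, so $[Au]_2\lesssim W/h$ from now on. Interpolation gives
$$[Au]_{50/49}\lesssim(Lh^{9/5})^{24/25}h^{-1/25}W\lesssim h^{5/3}W.\tag{10}$$

Next, suppose we reveal $\chi_I+\theta^{-1/2}g$ for a fresh standard Gaussian vector $g$. The Gaussian channel bound shows that this costs at most $\theta\mathsf V/2$. Afterwards
$$u_I=-\theta^{-1/2}\big(g-\mathbb E[g\mid\mathcal Z_I]\big).$$
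For light $R$ we have $|\varphi_R|^2\lesssim t$. Hence, conditionally on the earlier information, $\langle u_I,\varphi_R\rangle$ has $L_{50}$ norm $O(\sqrt{t/\theta})$.

The Littlewood–Paley inequality for product Haar systems (see [8]) states that
$$\Big\|\sum\alpha_R\psi_R\Big\|_{50}\lesssim\Big\|\Big(\sum\alpha_R^2\mathbf 1_R\Big)^{1/2}\Big\|_{50}.$$
Each $x$ lies in $O(W)$ boxes, so Minkowski's inequality yields $[\Phi]_{50}\lesssim\sqrt{tW/\theta}$. Since $\Phi$ is an orthogonal projection of $Au$, Hölder's inequality gives $[\Phi]_2^2\le[Au]_{50/49}[\Phi]_{50}$. With (9) and (10) we obtain:
$$\text{at cost }O(\theta\mathsf V_{\rm old})\text{, we can achieve }\mathsf E_{\rm new}\lesssim h^{7/6}\theta^{-1/2}.\tag{11}$$

Use (11) with $\theta=h$, followed by (8), to get $\mathsf V\lesssim h^{2/3}$. Then use (11) with $\theta=h^{1/3}$, followed by (8), to get $\mathsf V\lesssim h$. The total cost is $O(hL^2)$. ∎

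## 3 Subset Selection via Vector Balancing

We now prove the upper bounds, for all $d\ge2$. We first construct a sequential rule that generates an LD set while keeping the conditional density of each new point small. We then simulate the rule on the population by rejection sampling.

### 3.1 Balancing with Nearly Fair Signs

We use Aden-Ali's coupling of three Gaussian walks [23], with Metropolis steps as in [24, 25]. His Lemma 6 states the following. If $0\le p_j^\pm\le1/3$ and $p_j^++p_j^-\ge1/3$ for $j=1,2,3$, one can sample $\delta_j\in\{-1,0,1\}$ with $\mathbb P(\delta_j=\pm1)=p_j^\pm$ and $\delta_1+\delta_2+\delta_3\in\{-1,1\}$.

Fix $\varsigma\ge1$, and let $\phi$ be the density of $\mathcal N(0,\varsigma^2\mathrm{Id})$. Draw three initial states $\xi^1,\xi^2,\xi^3$ from it. On receiving a unit vector $v$, take
$$p_j^\pm=\tfrac13\min\{1,\phi(\xi^j\pm v)/\phi(\xi^j)\}.$$
The two density ratios sum to at least $2e^{-1/2}>1$, so the coupling applies. Add $\delta_jv$ to $\xi^j$ and output the sign $\chi=\sum_j\delta_j$.

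For any fixed input sequence, detailed balance shows that each state keeps its Gaussian law. Every signed prefix sum is thus a sum of six such Gaussian vectors. Hölder's inequality gives
$$\mathbb E\exp\Big\langle y,\sum_{i\le i_0}\chi_iv_i\Big\rangle\le\exp(18\varsigma^2|y|^2).\tag{12}$$
The conditional bias of a sign is $\beta=\sum_j(p_j^+-p_j^-)$. Since $\min(1,e^x)$ is 1-Lipschitz, $|\beta|\le\frac23\sum_j|\langle\xi^j,v\rangle|/\varsigma^2$. Hence
$$\mathbb E|\beta|\le2/\varsigma.\tag{13}$$

**Lemma 9.** *Fix $0<\eta<1$ and let $r$ be large. Let $x_1,\dots,x_M\in[0,1)^{d-1}$, with $M\le2^{r+1}$, arrive in order of first coordinate. Suppose each other coordinate comes from a known list of at most $2^{r+1}$ values. There is an online rule assigning heights $z_i\in2^{-r}\{0,\dots,2^r-1\}$ such that, for each fixed input, the following hold together with probability at least $1-1/(4d)$.*

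1. *The function $E(x,z)=\sum_i\mathbf 1[x_i<x](\mathbf 1[z_i<z]-z)$ satisfies $\|E\|_\infty\lesssim r^{d-1}$ and $\|E\|_{\rm all}\lesssim r^{d-3/2}$.*
2. *For every $i$ we have $f_i(z_i)\le2^{\eta r}$. Here $f_i$ is the density of $z_i$, given the current state, relative to the uniform distribution on the grid.*

*Proof.* Attach an independent copy of the signing procedure to each dyadic interval of level $c<r$. Each point descends the dyadic tree. At each interval it submits its vector $v_i$ from (3), and it moves to the lower half if the sign is $+1$. The inputs at level $c$ depend only on coarser levels. So (12) and (13) hold at level $c$ conditionally on all coarser levels.

Spread each point uniformly over its current vertical interval. Passing from level $c$ to level $c+1$ changes the mass of $[0,x)\times[0,z)$ by
$$\frac{\operatorname{dist}(z,\partial I)}{|I|}\sum_{i\text{ in }I}\chi_i\mathbf 1[x_i<x],$$
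where $I$ is the level-$c$ interval containing $z$. For grid values of $z$, these $r$ changes sum to $E(x,z)$. By (3) and (12), each is conditionally centred and subgaussian with variance proxy $O(r^{2d-4})$. Their sum has variance proxy $O(r^{2d-3})$.

Rounding $z$ up to the grid changes $E$ by at most $2$, and there are only $2^{O(r)}$ distinct queries. A union bound and Markov's inequality give the first assertion with probability at least $1-1/(8d)$.

If $\beta_{i,c}$ is the bias met by point $i$ at level $c$, then $f_i(z_i)\le\prod_c(1+|\beta_{i,c}|)$. Put $q=3/\eta$ and $\varsigma=2^{q+1}$. Since $(1+x)^q\le1+2^qx$ on $[0,1]$, (13) gives $\mathbb Ef_i(z_i)^q\le2^r$. Hence $\mathbb P(f_i(z_i)>2^{\eta r})\le2^{-2r}$. A union bound over $i$ finishes the proof. ∎

### 3.2 Selecting from the Population

Give each point to be generated its own region, disjoint from the others and divided into equal boxes indexed by the rule's possible outputs. Let $f_i$ be the conditional density of the $i$th output, and let $U\ge1$ be a cap.

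> **Algorithm 1 (one attempt).** For each point $i$ in turn:
> 1. Inspect up to $\lceil Un^2\rceil$ unused population points in its region. Accept a point in box $z$ with probability $f_i(z)\mathbf 1[f_i(z)\le U]/U$. Stop at the first acceptance, and fail if there is none.
> 2. Select the accepted point. Update the rule's state by sampling from its conditional law given the output $z$.
>
> Finally, check the bounds in Lemma 9(1), and fail if they do not hold.

Given the numbers of population points in the regions, those points are independent and uniform within them. Each inspection accepts with probability at most $1/U$. Summing a geometric series, an output with $f_i(z)\le U$ is produced with at least $1-e^{-n^2}$ times its probability under the rule.

Suppose the rule meets its bounds and respects the cap with probability at least $3/4$. An attempt then succeeds with probability at least $\frac34(1-e^{-n^2})^m\ge\frac12$. We allow $n^2$ attempts, which all fail with probability at most $2^{-n^2}$. By Chernoff's bound, all regions contain enough points with high probability if each has expected occupancy at least $4Un^4$. The densities, updates and checks take polynomial time for fixed $d$.

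*Proof of the upper bounds in Theorem 1.* We construct an ideal design $Y^*$ whose points are within $1/m$, in each coordinate, of the selected population points.

**Case $s\ge n/10$.** Give point $i$ the first coordinate $i/m$, for $0\le i<m$. Generate its other coordinates using $d-1$ independent copies of Lemma 9 with $r=n$ and $\eta=\min(\varepsilon,1)/(2d)$. Each copy receives the preceding coordinates, padded with zeros.

Adding a coordinate changes the discrepancy function from $\Delta(x)$ to $z\Delta(x)+E(x,z)$. With probability at least $3/4$, all joint densities are at most $U=2^{\varepsilon n/2}$ and
$$\|\Delta_{Y^*}\|_\infty\lesssim n^{d-1}\lesssim s^{d-1},\qquad\|\Delta_{Y^*}\|_{\rm all}\lesssim s^{d-3/2}.$$
Use the regions $[i/m,(i+1)/m)\times[0,1)^{d-1}$. Their expected occupancy is at least $m^\varepsilon\ge4Un^4$.

**Case $s<n/10$.** Start from an $m$-point design $Y$ with $\|\Delta_Y\|_\infty\le n^d$, specified below. Put $r=\lceil3(s+\sqrt n)\rceil\le n$, and cut the cube into horizontal slabs of height $2^{r-n}$. Each contains at most $2^r+2n^d\le2^{r+1}$ points of $Y$. In each slab, keep their horizontal coordinates and generate new heights by Lemma 9, rescaled, with $\eta=1/2$ and $U=2^{r/2}$.

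Each horizontal dyadic cube of side $2^{-n}$ contains the projections of at most $3n^d$ points of $Y$. Cut it into $3n^d$ equal parts and allot a different part to each point. The region of a point is its part times the vertical interval of its slab. Its expected occupancy is
$$\frac{N2^{r-dn}}{3n^d}\gtrsim\frac{2^{r-s}}{n^d}\ge\frac{2^{2r/3}}{n^d},$$
which exceeds $4Un^4$ for large $m$. Run Algorithm 1 separately in each slab. With high probability all slabs succeed.

Inside a slab, $\Delta_{Y^*}(x,z)$ is the linear interpolation of $\Delta_Y(x,\cdot)$ between the slab's ends, plus that slab's error $E$. Therefore
$$\|\Delta_{Y^*}\|_\infty\lesssim\|\Delta_Y\|_\infty+s^{d-1}+n^{(d-1)/2}.\tag{14}$$
Choosing $Y$ with $D^*_\infty(Y)\le2D^*_\infty(m)$ and using (2) gives the required star discrepancy bound.

For kernel discrepancies, take $Y=\{(y_i,i/m):0\le i<m\}$, where $(y_i)$ is an explicit order 2 digital sequence over $\mathbb F_2$ in dimension $d-1$. Its coordinate projections are again order 2 digital sequences. For such a sequence in dimension $d'$, the discrepancy function of the first $M\ge2$ terms has $L_2$ norm $O((\log M)^{d'/2})$ by [10]. It also has the usual supremum bound $O((\log M)^{d'})$.

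Thus $\|\Delta_Y(\cdot,z)\|_{\rm all}\lesssim n^{(d-1)/2}$ uniformly in $z$, and the interpolation formula gives
$$\|\Delta_{Y^*}\|_{\rm all}\lesssim n^{(d-1)/2}+r^{d-3/2}\lesssim n^{(d-1)/2}+s^{d-3/2}.$$
This explicit $Y$ has $\|\Delta_Y\|_\infty\lesssim n^{d-1}$. It therefore also suffices in (14) when $N\le m^{d-\varepsilon}$.

**Passing to the selected points.** Let $\Delta^{(\nu)}$ be the discrepancy function of the $\nu$th coordinates of $Y^*$, extended by zero. A point can enter or leave $[0,x)$ only if one of its coordinates is within $1/m$ of the corresponding coordinate of $x$. Hence
$$|\Delta_{P_m}(x)-\Delta_{Y^*}(x)|\le\sum_\nu\Big(4+|\Delta^{(\nu)}(x_\nu+2/m)|+|\Delta^{(\nu)}(x_\nu-2/m)|\Big).$$
Both $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm all}$ control the corresponding norms of these one-dimensional functions. So the bounds for $Y^*$ pass to $P_m$, and (1) completes the proof. ∎

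## 4 Discussion

The plane, where the experiments of [1] take place, is the only dimension $d\ge2$ in which $m^{1+\varepsilon}$ random candidates give the optimal kernel rate for every $\varepsilon>0$. For $d\ge3$ and $m^{1+\varepsilon}\le N\le m^{d-\varepsilon}$, even exhaustive search loses a factor of order $(\log m)^{(d-2)/2}$. A polynomial-time algorithm comes within a constant factor of exhaustive search, so this loss is due to the population.

Theorem 2 is sharp up to the constant $C$ when $\tau\le n$ and the permitted discrepancy is at least a large constant times the minimum. Indeed, take $s$ to be a small multiple of $\tau$ in Theorem 1. The union bound of Section 2 then forces the measure to be at least $(2^{c\tau}m^{1-d})^m$ for some $c>0$.

The theorem also applies to the question of [18]. Fix a base and a quality parameter. The set of $m$-tuples forming a net is invariant under Owen's scrambling, which preserves Lebesgue measure. A scrambled net has mean squared $L_2$ star discrepancy $O(n^{d-1}/m^2)$ [26]. By Fubini's theorem and Markov's inequality, at least half the measure of this set lies in $\mathcal A_2(O(n^{(d-1)/(2d-3)}))$. So for $d\ge3$ a random sample needs $m^{d-o(1)}$ points to contain an $m$-point net.

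Our bounds are asymptotic, and we have not optimized the constants. We do not determine the order for $N=m^{1+o(1)}$. The lower bounds also do not apply to structured populations, such as the Sobol' points used in [2, 3].
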